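# A short convergence proof for the regularization of systems of monotone ill-posed equations in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huong, Kim and Thuy proved strong convergence of a Browder–Tikhonov method for a consistent system of one monotone hemicontinuous equation and $N$ inverse-strongly monotone equations. Their setting is a reflexive, strictly convex Banach space with the Kadec–Klee property and a strictly convex dual, with $\alpha\to0$ and $\delta/\alpha\to0$ for the regularization parameter $\alpha$ and the noise level $\delta$. We prove their theorem in full from one a priori inequality and one passage to the limit. The same calculation justifies their residual principle for small noise, under their nondegeneracy condition on the initial guess. Under tangential cone, source and uniform monotonicity conditions, it also improves their bound on the convergence rate.

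*Key words and phrases.* Monotone mapping, inverse-strongly monotone mapping, Browder–Tikhonov regularization, residual principle.

## 1. Introduction

When an unknown is observed through several indirect measurements, one has to solve a system of operator equations with inexact right-hand sides. For monotone mappings, a stable approximation can be obtained from a single equation, formed by adding the given equations with suitable weights and including a small multiple of the duality mapping.

Buong [4] introduced such a method for monotone hemicontinuous potential mappings. Variants for variational inequalities in Hilbert spaces appear in [5, 9], and parallel methods in [2]. Huong, Kim and Thuy [8] considered one monotone hemicontinuous mapping $A_0$ and inverse-strongly monotone mappings $A_1,\dots,A_N$ in a Banach space, giving the latter the weight $\alpha^\mu$ with $0<\mu<1$. Their main result [8, Theorem 4.1] is the strong convergence of the regularized solutions to the solution nearest to the initial guess.

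The proof in [8] first bounds the regularized solutions. It then treats $A_0$ by passing to the limit in a variational inequality that involves all the mappings. A second estimate follows for $A_1,\dots,A_N$, and these are treated through maximal monotonicity and demiclosedness of their graphs.

We keep the nonnegative term that is discarded in the first of these steps. The resulting inequality, (4.2) below, bounds the norm of the regularized solution and the last $N$ residuals together. The regularized equation then shows that the remaining residual also tends to zero, so all $N+1$ equations can be handled at once. The variational inequality for the combined mapping, the second estimate and the theory of maximal monotone mappings are no longer needed.

The ingredients are classical, and our contribution is their arrangement. Deducing convergence from a norm bound and a residual bound is standard for a single equation; see [1, Chapter 2], [7, Section 2] and, for least-squares regularization, [6, Chapter 10]. The limit passage is Minty's argument [10]. The closest precedent we know for our estimate, apart from [8], is due to Anh, Buong and Hieu [2, Lemmas 2.1 and 2.3]. They bound the individual residuals of an equally weighted accretive system by the same kind of pairing. Their convergence proof, however, quotes the theorem for one fixed operator, whereas here the weighted sum varies with $\alpha$.

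Section 2 collects the definitions and Minty's lemma, and Section 3 describes the method. Section 4 proves the main theorem and then treats the parameter choice and the rate. The discretization and iteration results of [8, Sections 5 and 6] are not considered.

## 2. Preliminaries

Let $E$ be a real reflexive Banach space such that $E$ and $E^*$ are strictly convex. We write $\rightharpoonup$ for weak convergence.

**Definition 2.1.** A mapping $A:E\to E^*$ is

(i) *monotone* if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y\in E$;

(ii) *$\lambda$-inverse-strongly monotone*, where $\lambda>0$, if $\langle A(x)-A(y),x-y\rangle\ge\lambda\|A(x)-A(y)\|^2$ for all $x,y\in E$;

(iii) *hemicontinuous* if $A(x+tv)\rightharpoonup A(x)$ as $t\to0$ for all $x,v\in E$.

A mapping of type (ii) is monotone and Lipschitz continuous, hence hemicontinuous.

**Definition 2.2.** We call $E$ an **E**-space if it also has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

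The normalized duality mapping $J:E\to E^*$ is defined by
$$\langle J(x),x\rangle=\|x\|^2=\|J(x)\|^2 .$$
In our setting it is single-valued, hemicontinuous and strictly monotone [1, Chapter 1]. Its definition gives
$$\langle J(x)-J(y),x-y\rangle\ge(\|x\|-\|y\|)^2. \tag{2.1}$$

**Lemma 2.3** (Minty). *Let $A:E\to E^*$ be monotone and hemicontinuous. Then $A^{-1}(0)$ is convex. Moreover, if $x_n\rightharpoonup u$ and $\|A(x_n)\|\to0$, then $A(u)=0$.*

*Proof.* The equality $A(u)=0$ is equivalent to
$$\langle A(y),y-u\rangle\ge0\qquad\forall y\in E. \tag{2.2}$$
Monotonicity gives one direction. For the other, put $y=u+tv$, divide by $t>0$ and let $t\to0$. This gives $\langle A(u),v\rangle\ge0$ for every $v$, so $A(u)=0$.

Condition (2.2) describes an intersection of half-spaces, which proves convexity. In the second assertion, (2.2) is the limit of $\langle A(y)-A(x_n),y-x_n\rangle\ge0$. $\square$

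## 3. Problem and method

Let $A_0:E\to E^*$ be monotone and hemicontinuous, and let $A_i:E\to E^*$ be $\lambda_i$-inverse-strongly monotone for $i=1,\dots,N$. We assume that the system
$$A_i(x)=f_i,\qquad i=0,1,\dots,N, \tag{3.1}$$
has a nonempty solution set $S$. The available data $f_i^\delta\in E^*$ satisfy $\|f_i^\delta-f_i\|\le\delta$.

Fix $x^+\in E$ and $\mu\in[0,1)$. For $\alpha>0$, the method of [8] is to solve
$$A_0(x)+\alpha^\mu\sum_{i=1}^N\bigl(A_i(x)-f_i^\delta\bigr)+\alpha J(x-x^+)=f_0^\delta. \tag{3.2}$$
These assumptions remain in force throughout. The restrictions $\mu>0$ and $x^+\notin S$ made in [8] are not needed for the main theorem.

**In all proofs we take $x^+=0$ and $f_i=0$.** This loses nothing: replace $A_i$ by $A_i(\,\cdot+x^+)-f_i$ and $f_i^\delta$ by $f_i^\delta-f_i$. Equation (3.2) then reads
$$A_0(x)+\alpha^\mu\sum_{i=1}^NA_i(x)+\alpha J(x)=e,\qquad e:=f_0^\delta+\alpha^\mu\sum_{i=1}^Nf_i^\delta, \tag{3.3}$$
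and
$$\|e\|\le\alpha\varepsilon,\qquad\varepsilon:=\frac{\delta}{\alpha}(1+N\alpha^\mu).$$

**Lemma 3.1.** *For every $\alpha>0$, equation (3.2) has exactly one solution $x_\alpha^\delta$.*

*Proof.* The Browder–Minty theorem [3, 10] states that a monotone hemicontinuous mapping $T:E\to E^*$ on a real reflexive Banach space is surjective if $\langle T(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. The left-hand side $T$ of (3.3) is hemicontinuous and strictly monotone, and $\langle T(x),x\rangle\ge\alpha\|x\|^2-\|T(0)\|\|x\|$. Hence $T$ is bijective. $\square$

## 4. Convergence, parameter choice and convergence rate

Put $d=\inf_{z\in S}\|z-x^+\|$. The following theorem contains [8, Theorem 4.1].

**Theorem 4.1.** *Let $E$ be an **E**-space, and choose $\alpha=\alpha(\delta)$ so that $\alpha\to0$ and $\delta/\alpha\to0$ as $\delta\to0$. Then $S$ has a unique point $x^0$ nearest to $x^+$, and $x_\alpha^\delta\to x^0$ strongly as $\delta\to0$.*

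*Proof.* Write $x=x_\alpha^\delta$ and
$$Q=\alpha^{\mu-1}\sum_{i=1}^N\lambda_i\|A_i(x)\|^2.$$
Let $z\in S$ and apply (3.3) to $(x-z)/\alpha$. Since $A_i(z)=0$ for every $i$, the monotonicity assumptions give
$$Q+\langle J(x),x-z\rangle\le\varepsilon\|x-z\|. \tag{4.1}$$
Therefore
$$Q+\|x\|^2\le\|x\|(\|z\|+\varepsilon)+\varepsilon\|z\|\le\tfrac12\|x\|^2+\tfrac12(\|z\|+2\varepsilon)^2 .$$
Taking the infimum over $z\in S$, we obtain
$$\boxed{\;\|x\|^2+\frac{2}{\alpha^{1-\mu}}\sum_{i=1}^N\lambda_i\|A_i(x)\|^2\le(d+2\varepsilon)^2.\;} \tag{4.2}$$

Now let $\delta_n\to0$, and let $x_n$ be the corresponding regularized solutions. Since $\alpha$ and $\varepsilon$ tend to zero, (4.2) gives $\limsup\|x_n\|\le d$ and $A_i(x_n)\to0$ for $i\ge1$. Every term of (3.3) other than the first thus tends to zero in norm, so $A_0(x_n)\to0$ too.

By reflexivity, every subsequence of $\{x_n\}$ has a further subsequence that converges weakly, say to $u$. Lemma 2.3, applied to $A_0,\dots,A_N$, shows that $u\in S$. Along this subsequence,
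$$d\le\|u\|\le\liminf\|x_n\|\le\limsup\|x_n\|\le d .$$
So $u$ has least norm in $S$, and the subsequence converges strongly by the Kadec–Klee property. The convex set $S$ has at most one point of least norm, because $E$ is strictly convex. Hence $u=x^0$ does not depend on the subsequence, and $x_n\to x^0$. $\square$

**Remark 4.1.** Apart from weak compactness and weak lower semicontinuity of the norm, the proof uses only Lemma 2.3 and the definitions. Lemma 3.1 serves only to supply $x_\alpha^\delta$. The argument also covers equal weights, $\mu=0$, while the limit passage in [8, (4.9)] relies on $\alpha^\mu\to0$.

The proof of the main theorem is complete. We next apply (4.1) and (4.2) to the residual principle of [8], which selects $\alpha$ through the function
$$\rho(\alpha)=\alpha\|x_\alpha^\delta-x^+\|.$$
Set
$$b_\delta=\sum_{i=1}^N\bigl(A_i(x^+)-f_i^\delta\bigr),\qquad\text{with } f_i^0=f_i.$$

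**Lemma 4.2.** *Let $0<\mu<1$, and fix $\delta>0$ and the data. Then:*

(1) *$\rho$ is continuous on $(0,\infty)$, and $\limsup_{\alpha\to0}\rho(\alpha)\le2\delta$;*

(2) *if $b_\delta\ne0$, then $\rho(\alpha)\to\infty$ as $\alpha\to\infty$.*

*Proof.* (1) Inequality (4.2) gives
$$\rho(\alpha)\le\alpha d+2\delta(1+N\alpha^\mu), \tag{4.3}$$
and hence the upper limit. Write $x_\alpha=x_\alpha^\delta$, and write (3.3) as $T_\alpha(x)=0$ by moving $e$ to the left. By (2.1) and monotonicity,
$$\alpha(\|x_\alpha\|-\|x_\beta\|)^2\le\langle T_\alpha(x_\beta)-T_\alpha(x_\alpha),x_\beta-x_\alpha\rangle\le\|T_\alpha(x_\beta)\|\,\|x_\beta-x_\alpha\|.$$
As $\alpha\to\beta>0$, we have $T_\alpha(x_\beta)\to T_\beta(x_\beta)=0$, and $x_\alpha$ stays bounded by (4.3). Thus $\|x_\alpha\|\to\|x_\beta\|$.

(2) Suppose that $\rho(\alpha_n)$ is bounded for some $\alpha_n\to\infty$. Then $x_n:=x_{\alpha_n}\to0$. Dividing (3.3) by $\alpha_n^\mu$ and using the continuity of $A_1,\dots,A_N$, we get $\alpha_n^{-\mu}A_0(x_n)\to-b_\delta$. For every $y\in E$, therefore,
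$$0\le\alpha_n^{-\mu}\langle A_0(y)-A_0(x_n),y-x_n\rangle\to\langle b_\delta,y\rangle .$$
This forces $b_\delta=0$. $\square$

**Theorem 4.3.** *Let $E$ be an **E**-space, $0<\mu<1$, $K>3$ and $0<p\le1$. Suppose that $b_\delta\neq0$ for $0\le\delta\le1$. Then for each $\delta\in(0,1]$ there is $\alpha(\delta)>0$ with*
$$\rho(\alpha(\delta))=K\delta^p. \tag{4.4}$$
*Every such choice has the following properties as $\delta\to0$:*

(1) *$\alpha(\delta)\to0$, and $\alpha(\delta)\ge(K-3)\delta^p/d$ for all sufficiently small $\delta$;*

(2) *if $p<1$, then $\delta/\alpha(\delta)\to0$ and $x_{\alpha(\delta)}^\delta\to x^0$;*

(3) *if $p=1$, then $\delta/\alpha(\delta)=O(1)$, and if also $S=\{x^0\}$, then $x_{\alpha(\delta)}^\delta\rightharpoonup x^0$.*

*Proof.* Since $2\delta<K\delta^p$, Lemma 4.2 and the intermediate value theorem give a solution of (4.4). Also $d>0$, because $S$ is closed by Lemma 2.3 and $b_0\ne0$ implies $x^+\notin S$.

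(1) Suppose that $\alpha(\delta_n)\ge c>0$ for some $\delta_n\to0$. By (4.4), the corresponding solutions $x_n$ tend to $0$. For a fixed $z\in S$, (4.1) and (4.4) yield
$$\sum_{i=1}^N\lambda_i\|A_i(x_n)\|^2\le\bigl[c^{-\mu}(K\delta_n^p+\delta_n)+N\delta_n\bigr]\|x_n-z\|\to0 .$$
Hence $A_i(0)=0$ for $i\ge1$, contrary to $b_0\ne0$. Thus $\alpha(\delta)\to0$. Once $2N\alpha(\delta)^\mu\le1$, inequality (4.3) gives $K\delta^p\le\alpha(\delta)d+3\delta^p$, which is the lower bound.

(2) By (1), $\delta/\alpha(\delta)=O(\delta^{1-p})$, so Theorem 4.1 applies.

(3) By (1), $\delta/\alpha(\delta)$ and $\varepsilon$ remain bounded. Then (4.2) and (3.3) still show that the regularized solutions remain bounded and that all $N+1$ residuals tend to zero. By Lemma 2.3, every weak subsequential limit belongs to $S$. $\square$

Theorem 4.3 corresponds to [8, Theorem 4.3]. The lower bound for $\alpha(\delta)$ is stated there without a restriction on $\delta$; we assert it only for small $\delta$.

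**Theorem 4.4.** *Assume the hypotheses of Theorem 4.3 with $0<p<1$, and let $\alpha(\delta)$ satisfy (4.4). Suppose that $A_0$ is Fréchet differentiable at $x^0$ and that:*

(i) *for some $\tau>0$ and all $y$ near $x^0$,*
$$\|A_0(y)-f_0-A_0'(x^0)(y-x^0)\|\le\tau\|A_0(y)-f_0\|;$$

(ii) *$J(x^0-x^+)=[A_0'(x^0)]^*\omega$ for some $\omega\in E$;*

(iii) *for some $m>0$, $s\ge2$ and all $y$ near $x^0$,*
$$\langle J(y-x^+)-J(x^0-x^+),y-x^0\rangle\ge m\|y-x^0\|^s.$$

*Then, as $\delta\to0$,*
$$\|x_{\alpha(\delta)}^\delta-x^0\|=O(\delta^\gamma),\qquad\gamma=\min\Bigl\{\frac{1-p}{s-1},\frac ps\Bigr\}.$$

*Proof.* Write $\alpha=\alpha(\delta)$, $x=x_\alpha^\delta$, $h=\|x-x^0\|$ and $M=(1+\tau)\|\omega\|$. Theorem 4.3 gives $h\to0$, so (i) and (iii) apply to $y=x$ for small $\delta$. By (i) and (ii),
$$\langle J(x^0),x^0-x\rangle=\langle A_0'(x^0)(x^0-x),\omega\rangle\le M\|A_0(x)\| .$$
Take $z=x^0$ in (4.1), use (iii), and estimate $A_0(x)$ from (3.3). This gives
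$$mh^s+Q\le\varepsilon h+M\alpha(\|x\|+\varepsilon)+M\alpha^\mu\sum_{i=1}^N\|A_i(x)\| .$$
Young's inequality
$$M\alpha^\mu t\le\alpha^{\mu-1}\lambda_it^2+\frac{M^2\alpha^{1+\mu}}{4\lambda_i}$$
lets us absorb the last sum into $Q$, a device also used in [7, Theorem 5]. Hence $mh^s\le\varepsilon h+C\alpha$ for small $\delta$, with $C$ independent of $\delta$. One of the two terms on the right is at least $mh^s/2$, so
$$h=O\bigl(\varepsilon^{1/(s-1)}+\alpha^{1/s}\bigr).$$
Finally, $\varepsilon=O(\delta^{1-p})$ by Theorem 4.3, and $\alpha=K\delta^p/\|x\|=O(\delta^p)$ because $\|x\|\to d>0$. $\square$

**Remark 4.2.** The exponent in [8, Theorem 4.4] is $\min\{(1-p)/(s-1),\ \mu p/s\}$, so keeping $Q$ removes the factor $\mu$. Condition (i) is the usual tangential cone condition. It is printed in [8, (4.1)] with an adjoint on the derivative, but the proof there uses the form stated here.
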